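# EXACT LARGE-DEVIATIONS RISK IN NONPARAMETRIC REGRESSION: A SHORT PROOF WITHOUT KERNELS

Claude

*Autonomous unpublished manuscript*

Korostelev (1996) found the exact exponent of the minimax probability of an error larger than a fixed threshold, for a Lipschitz or Hölder regression function observed in Gaussian noise on an equidistant grid over the whole line. We prove his three theorems, at a point and in supremum norm on $[0,1]$, by one short argument. The estimator is the upper envelope of a chi-square confidence set, lowered by the threshold. The proof needs no kernel, bias calculation or convex duality, and it also covers unbounded Hölder classes.

*Key words and phrases.* Nonparametric regression, large deviations, minimax risk, confidence sets.

## 1. Introduction

Suppose that we observe

$$Y_{in}=f(i/n)+\xi_{in},\qquad i\in\mathbb Z, \tag{1}$$

where, for each $n$, the errors $\xi_{in}$ are independent $N(0,\sigma^2)$ variables. Write $P_f$ for the law of the observations. Fix $\gamma>0$, $L>0$ and $0<B\le\infty$, and let $k$ be the largest integer strictly below $\gamma$. The unknown function lies in the class

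$$\Sigma(\gamma,L,B)=\big\{f:\ |f(t)|\le B,\ \ |f^{(k)}(s)-f^{(k)}(t)|\le L|s-t|^{\gamma-k}\ \text{ for all } s,t\in\mathbb R\big\}.$$

Throughout, $\|h\|_\infty=\sup_{0\le t\le1}|h(t)|$ refers to the unit interval, while $\|h\|_2^2=\int_{\mathbb R}h^2$ refers to the whole line. For a fixed threshold $0<c<B$, consider the risks

$$\beta_n(c)=\inf_{\hat f_n}\ \sup_{f\in\Sigma(\gamma,L,B)}\frac1n\log P_f\big(|\hat f_n-f(0)|>c\big),$$

$$\beta_n^{(\infty)}(c)=\inf_{\hat f_n}\ \sup_{f\in\Sigma(\gamma,L,B)}\frac1n\log P_f\big(\|\hat f_n-f\|_\infty>c\big).$$

The infima run over all estimators of $f(0)$ and of $f$ on $[0,1]$, respectively.

Korostelev (1996) introduced these risks and computed their limits. His upper bounds come from the bias and variance of a kernel estimator. For Hölder classes, both the construction of the kernel and the identity that makes the bounds match are quoted from optimal recovery theory [Donoho (1994a)]. Puhalskii and Spokoiny (1998) later placed such problems in a general large-deviations decision theory. Another route to pointwise bounds is through affine estimators and convex duality [Donoho (1994b) and Juditsky and Nemirovski (2009)].

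Our argument rests on a simple observation. The norm of $o(n)$ standardized block means of the noise has the same large-deviations exponent as one Gaussian variable. The noise can therefore be treated as a bounded deterministic error at no cost in the exponent, and the deterministic problem takes a few lines.

The ingredients are classical. Optimizing over all functions that fit the data is the method of strict bounds [Backus (1989) and Stark (1992); see also Davies, Kovac and Meise (2009)]. Bounding the diameter of that set by taking half-differences is a standard step in optimal recovery [Micchelli and Rivlin (1977)]. The closest use of such a construction for large deviations is, as we recall it, the interval-median estimator of Puhalskii and Spokoiny (1998). The lower bound is Korostelev's two-point argument, with a small change that avoids Riemann sums. What we contribute is the short, self-contained proof obtained by combining these ideas.

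Section 2 proves the result for both losses. Section 3 evaluates the constant for $\gamma\le1$, which includes the Lipschitz case. Section 4 compares the proof with earlier ones.

## 2. Asymptotic minimaxity over Hölder classes

Let $\psi_*$ maximize $\psi(0)$ subject to

$$\psi\in\Sigma(\gamma,1,\infty),\qquad \|\psi\|_2\le1. \tag{2}$$

A maximizer exists and $\psi_*(0)>0$; see the remark after Lemma 1. Put

$$J(a)=L^{-1/\gamma}\left(\frac{a}{\psi_*(0)}\right)^{2+1/\gamma},\qquad a>0 .$$

**THEOREM 1.** *In model* (1), *for all $\gamma>0$, $L>0$ and $0<c<B\le\infty$,*

$$\lim_{n\to\infty}\beta_n(c)=\lim_{n\to\infty}\beta_n^{(\infty)}(c)=-\frac{J(c)}{2\sigma^2}.$$

For finite $B$, these are Theorems 2 and 3 of Korostelev (1996). His Theorem 1 is the pointwise statement with $\gamma=1$ and $B=\infty$.

Write $H=\Sigma(\gamma,L,\infty)$. This class is convex and is preserved by shifts and by change of sign. We begin with two standard facts about it.

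**LEMMA 1.** (i) *A sequence in $H$ that is bounded in $\|\cdot\|_\infty$ has a subsequence converging locally uniformly on $\mathbb R$ to an element of $H$.*

(ii) *Let $a>0$. If $h\in H$ and $\|h\|_2^2\le J(a)$, then $|h(t)|\le a$ for all $t\in\mathbb R$. Some such $h$ has $h(0)=a$.*

PROOF. (i) On $[0,1]$, each $h\in H$ is within $L$ of its Taylor polynomial of degree $k$ at $0$. These polynomials are thus bounded on $[0,1]$ along the sequence, and hence so are their coefficients. Choose a subsequence along which the coefficients converge and, by the Arzelà–Ascoli theorem, the $k$th derivatives converge locally uniformly. Integrating $k$ times gives the claim.

(ii) Define $T$ by $LT^\gamma\psi_*(0)=a$, so that $L^2T^{2\gamma+1}=J(a)$. The map $\psi\mapsto LT^\gamma\psi(\cdot/T)$ takes the set (2) onto $\{h\in H:\|h\|_2^2\le J(a)\}$. The maximum of $h(0)$ over the latter set is therefore $a$. That set is preserved by shifts and by change of sign, so $|h(t)|\le a$ for every $t$. □

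REMARK. Part (i), with $L=1$, also gives the existence of $\psi_*$. The set (2) is bounded in $\|\cdot\|_\infty$. Otherwise, normalizing an unbounded sequence and applying (i) and Fatou's lemma would give a continuous $h$ with $\|h\|_\infty=1$ and $\|h\|_2=0$. A maximizing sequence thus has a limit point, which satisfies (2) by Fatou's lemma. A small smooth bump shows that $\psi_*(0)>0$.

We now form block means. Let $m=\lceil n^{2/3}\rceil$ and consider the $2m$ intervals

$$[\,jm/n,\ (j+1)m/n),\qquad -m\le j<m .$$

For a sequence $y=(y_i)$, let $S_ny$ be the step function that equals, on each interval, the mean of the $m$ values $y_i$ with $i/n$ in that interval. It is zero outside these intervals. For a function $h$, we apply $S_n$ to the sequence $(h(i/n))$. Thus $S_nY=S_nf+S_n\xi$. The block means of the noise are independent $N(0,\sigma^2/m)$ variables, so

$$n\|S_n\xi\|_2^2/\sigma^2\sim\chi^2_{2m}. \tag{3}$$

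The radius of our confidence set will be

$$r_n=\inf\big\{\|S_nh\|_2:\ h\in H,\ \|h\|_\infty=c\big\}.$$

**LEMMA 2.** $\liminf_{n\to\infty}r_n^2\ge J(c)$.

PROOF. Suppose not. Then, for some $0<a<c$ and infinitely many $n$, there are $h_n\in H$ with $\|h_n\|_\infty=c$ and $\|S_nh_n\|_2^2\le J(a)$. By Lemma 1(i), we may assume that $h_n\to h\in H$ locally uniformly, so that $\|h\|_\infty=c$.

The intervals have length $m/n\to0$, and they cover $[-m^2/n,m^2/n)$, where $m^2/n\to\infty$. Hence $S_nh_n\to h$ pointwise. Fatou's lemma gives $\|h\|_2^2\le J(a)$, and Lemma 1(ii) then gives $\|h\|_\infty\le a<c$, a contradiction. □

Define the confidence set and the estimator by

$$C_n=\big\{g\in H:\ \|S_nY-S_ng\|_2<r_n\big\},\qquad f_n^*(t)=\sup_{g\in C_n}g(t)-c,\quad 0\le t\le1, \tag{4}$$

with $f_n^*=0$ if $C_n$ is empty.

**LEMMA 3.** *For every $n$ and every $f\in H$,*

$$P_f\big(\|f_n^*-f\|_\infty>c\big)\le n^m\exp\left(-\frac{(n-1)r_n^2}{2\sigma^2}\right).$$

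PROOF. Let $g_1,g_2\in C_n$ and $h=(g_1-g_2)/2$. Then $h\in H$, and $\|S_nh\|_2<r_n$ by the triangle inequality. This forces $\|h\|_\infty<c$, since otherwise $ch/\|h\|_\infty\in H$ would contradict the definition of $r_n$. So any two members of $C_n$ differ by less than $2c$ on $[0,1]$.

In particular, a nonempty $C_n$ is bounded on $[0,1]$, and equicontinuous there by Lemma 1(i), so $f_n^*$ is finite and continuous. It is also measurable: each event $\{\sup_{g\in C_n}g(t)>x\}$ is a union of open balls in the space of the $2m$ block means.

If $\|S_n\xi\|_2<r_n$, then $f\in C_n$, and therefore

$$f(t)\le\sup_{g\in C_n}g(t)\le f(t)+2c,\qquad 0\le t\le 1 .$$

This says that $\|f_n^*-f\|_\infty\le c$. By (3) and Markov's inequality, for $0\le\lambda<1/2$,

$$P\big(\|S_n\xi\|_2\ge r_n\big)\le(1-2\lambda)^{-m}\exp\big(-\lambda nr_n^2/\sigma^2\big).$$

Take $\lambda=(n-1)/(2n)$. □

It remains to show that no estimator does better, even at a single point.

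**LEMMA 4.** *If $c<a<B$, then* $\liminf_{n\to\infty}\beta_n(c)\ge-J(a)/(2\sigma^2)$.

PROOF. By Lemma 1(ii), there is $g\in H$ with $g(0)=a$, $|g|\le a$ and $\|g\|_2^2\le J(a)$. Since

$$\int_0^{1/n}\sum_{i\in\mathbb Z}g(s+i/n)^2\,ds=\|g\|_2^2,$$

the sum is at most $nJ(a)$ at some $s=s_n\in[0,1/n]$. Put $f=g(s_n+\cdot)$. Then $\pm f\in\Sigma(\gamma,L,B)$, $f(0)>c$ for large $n$, and

$$d^2:=\sigma^{-2}\sum_i f(i/n)^2\le nJ(a)/\sigma^2 .$$

As $d$ is finite, $dP_{\pm f}/dP_0=\exp(\pm Z-d^2/2)$, where $Z=\sigma^{-2}\sum_if(i/n)Y_{in}$ is $N(0,d^2)$ under $P_0$.

For any estimator $\hat f_n$ and large $n$, the events $A_\pm=\{|\hat f_n\mp f(0)|>c\}$ cover the sample space. By Jensen's inequality and $E_0|Z|\le d$,

$$P_f(A_+)+P_{-f}(A_-)\ \ge\ E_0\exp\big(-|Z|-d^2/2\big)\ \ge\ \exp\big(-d-d^2/2\big).$$

Hence $\beta_n(c)\ge-(d^2/2+d+\log2)/n$, and the bound on $d^2$ finishes the proof. □

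PROOF OF THEOREM 1. We have $\beta_n(c)\le\beta_n^{(\infty)}(c)$ because $0\in[0,1]$. Since $m\log n=o(n)$, Lemmas 2 and 3 give $\limsup\beta_n^{(\infty)}(c)\le-J(c)/(2\sigma^2)$. Letting $a\downarrow c$ in Lemma 4 gives $\liminf\beta_n(c)\ge-J(c)/(2\sigma^2)$. □

## 3. Asymptotic minimaxity over Lipschitz classes

For $\gamma\le1$, the extremal problem has a well-known explicit solution [see Donoho (1994a)]. We include the calculation.

**COROLLARY 1.** *If $0<\gamma\le1$ and $0<c<B\le\infty$, both limits in Theorem 1 equal*

$$-\frac{2\gamma^2}{(\gamma+1)(2\gamma+1)}\cdot\frac{c^{2+1/\gamma}}{L^{1/\gamma}\sigma^2}.$$

*In particular, over the class $\Sigma(1,L,\infty)$ of all $L$-Lipschitz functions, for every $c>0$,*

$$\lim_{n\to\infty}\beta_n(c)=\lim_{n\to\infty}\beta_n^{(\infty)}(c)=-\frac{c^3}{3L\sigma^2}.$$

PROOF. If $\psi\in\Sigma(\gamma,1,\infty)$ and $\psi(0)=b>0$, then $|\psi(t)|\ge(b-|t|^\gamma)_+$. This minorant itself belongs to $\Sigma(\gamma,1,\infty)$, and its squared $L_2$-norm is

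$$\frac{4\gamma^2}{(\gamma+1)(2\gamma+1)}\,b^{2+1/\gamma}.$$

So $\psi_*(0)$ is the value of $b$ at which this expression equals $1$. Substitute it into $J(c)$. □

## 4. Discussion

The Hölder proof of Korostelev (1996) uses the kernel $K=\psi_*/\int\psi_*$. It needs $K$ to be well defined, a uniform approximation of the discrete bias by an integral, and the duality identity

$$\psi_*(0)=\|K\|_2+\sup_{f\in\Sigma(\gamma,1,\infty)}\int K(t)\big(f(t)-f(0)\big)\,dt .$$

The sup-norm then takes a further discretization and a union bound. None of these steps occurs above. The function $\psi_*$ enters only through its definition, and the only analytic tools are the Arzelà–Ascoli theorem and Fatou's lemma. The two losses have the same exponent because the one event $\{\|S_n\xi\|_2<r_n\}$ controls the error at all points of $[0,1]$.

The general approaches cited in Section 1 also require more. The affine estimator of Juditsky and Nemirovski (2009) comes from a saddle-point theorem in finite dimensions. To apply it here, one must still pass to the continuous extremal problem and treat the sup-norm. The theory of Puhalskii and Spokoiny (1998) starts from a large-deviation principle for statistical experiments, whose place is taken here by the exact identity (3).

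The estimator (4) depends on neither $\sigma$ nor $B$. It is, however, nonlinear and less explicit than a kernel estimator. Our argument gives the minimax limits and an estimator that attains them. It does not reprove the optimality of Korostelev's particular kernels.

## REFERENCES

BACKUS, G. E. (1989). Confidence set inference with a prior quadratic bound. *Geophys. J.* **97** 119–150.

DAVIES, P. L., KOVAC, A. and MEISE, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* **37** 2597–2625.

DONOHO, D. L. (1994a). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

DONOHO, D. L. (1994b). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

JUDITSKY, A. B. and NEMIROVSKI, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

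KOROSTELEV, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

MICCHELLI, C. A. and RIVLIN, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory* (C. A. Micchelli and T. J. Rivlin, eds.) 1–54. Plenum, New York.

PUHALSKII, A. and SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

STARK, P. B. (1992). Inference in infinite-dimensional inverse problems: discretization and duality. *J. Geophys. Res.* **97** 14055–14082.
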